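# Activation Coverage Controls Gradient Capture: An Arctangent Law for Subspace Zeroth-Order Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation-informed zeroth-order (ZO) methods such as AIM-ZO update a layer only within a low-dimensional subspace of its inputs. Existing analyses either assume that the gradient lies near this subspace or keep the remainder as a bias term. Yet training removes exactly the part of the gradient that the subspace sees. **To determine whether training can exhaust the subspace**, this paper proves a sharp inequality between the full and captured gradients of a wide random ReLU layer with arbitrary unit-norm inputs. If the subspace holds a fraction $c^2$ of each activation's energy, the answer is governed by the exponent $\alpha=\frac4\pi\arctan c$. On $n$ separated examples, every gradient has capture $\tilde\Omega(n^{\alpha-1})$, whatever the labels and loss. In the linearized model, $T$ steps of AIM-ZO bring the mean squared norm of the *full* gradient to $\tilde O(T^{-\alpha})$, however the covering subspace moves. With a fixed subspace, they fit any bounded full-rank update at the same rate. All three bounds are optimal up to logarithmic factors, even when the subspace is the exact leading activation eigenspace.

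## 1 Introduction

ZO fine-tuning replaces backpropagation with loss evaluations at perturbed weights (Malladi et al., 2023a). Recent methods draw the perturbations from a subspace of each layer's input activations. **AIM-ZO** maintains a basis $Q$ of this subspace by Oja's rule and judges it by its *gradient capture* $C_Q=\|GP_Q\|_F^2/\|G\|_F^2$, where $G$ is the layer gradient (Xie et al., 2026).

Capture is usually treated as a property of the task, but it also depends on the optimizer. In linear least squares, training inside $Q$ drives $GP_Q$ to zero while $G$ generally stays nonzero. Nevertheless, **1)** Xie et al. measure capture between 52% and 95% after hundreds or thousands of subspace updates, and **2)** Dong et al. (2026) fine-tune successfully with a single frozen direction per layer. These observations lead us to ask:

> ***Can training use up the captured gradient while the full gradient remains large?***

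For a wide ReLU layer, we determine how far this can happen. We assume no alignment of the gradient with the subspace. We require only that the activations have a projection of length at least $c$ onto it, which a forward pass can check. The resulting exponent is

$$\alpha(c)=\frac4\pi\arctan c .$$

For energy fractions $c^2=0.25$, $0.5$ and $0.9$, it equals $0.59$, $0.78$ and $0.97$. We make three contributions:

- We bound the full gradient in terms of the captured gradient and the residual, uniformly over labels and subspaces. This gives a worst-case capture guarantee. It also shows that one activation direction can imitate a full-rank update.
- We prove dimension-free rates for the AIM-ZO estimator in the linearized model, including its sampled tails, normalized rank-one perturbations and one-sided evaluations. When all activations are covered, no projection bias remains.
- We construct activations on which none of these exponents can be improved.

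## 2 Related Work

**Activation-Informed Subspaces.** AGZO proves an alignment advantage over isotropic perturbations when enough upstream gradient energy falls on the leading activation directions (Lin et al., 2026). ZO-Act proves convergence for the restricted objective and leaves the uncaptured gradient as a bias (Dong et al., 2026). StructZO bounds this bias by the spectral tail of the activation Gram matrix (Yang et al., 2026). AIM-ZO bounds capture under two assumptions on gradient structure and alignment (Xie et al., 2026). None of these bounds makes the uncaptured gradient decrease during training. Ours does, even if most of the activation energy lies outside the subspace.

**Kernel Analyses of Fine-Tuning.** We use the tangent model of Jacot et al. (2018), whose relevance to fine-tuning is examined by Malladi et al. (2023b). The latter also show that a sufficiently wide random projection approximately preserves the tangent kernel. Our subspace may have width one and need not preserve it. We expand kernels in power series as in Daniely et al. (2016). The usual smallest-eigenvalue argument for entrywise products (Oymak and Soltanolkotabi, 2020) would give capture of order $1/n$, which we improve to the optimal $n^{\alpha-1}$. Avoiding dimension factors through the Hessian trace follows Malladi et al. (2023a).

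**Harmonic Measure.** The number $\alpha(c)$ is the harmonic measure at the origin of the unit circle, in the disc slit along $[c^2,1]$. This value and the two-constants argument in our lower bound are classical (Ransford, 1995). Related extremal problems determine sample complexity in population recovery (Polyanskiy et al., 2017). Our contribution is to reduce gradient capture to such a problem in both directions.

## 3 Setting

### 3.1 Notation and setup

Consider a layer $W\in\mathbb R^{p\times d}$ with arbitrary unit input activations $x_1,\dots,x_n$. Let $\delta_i\in\mathbb R^p$ be the derivative of the scalar network output on example $i$ with respect to $Wx_i$, scaled so that $\|\delta_i\|\le1$. Any differentiable loss of the outputs has a layer gradient of the form

$$G(r)=\frac1n\sum_{i=1}^n r_i\,\delta_ix_i^\top ,\qquad r\in\mathbb R^n .$$

We call $r$ the residual. Write $\langle r,r'\rangle_n=r^\top r'/n$ and $(J\Delta)_i=\delta_i^\top\Delta x_i$, so that $\langle r,J\Delta\rangle_n=\langle G(r),\Delta\rangle_F$.

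For a column-orthonormal $Q\in\mathbb R^{d\times K}$, let $P_Q=QQ^\top$. Define

$$X_{ij}=x_i^\top x_j,\qquad X^Q_{ij}=x_i^\top P_Qx_j,\qquad \Gamma_{ij}=\delta_i^\top\delta_j,\qquad \Theta_Q=\tfrac1n\,\Gamma\circ X^Q,$$

where $\circ$ is the entrywise product. Then $\|G(r)P_Q\|_F^2=\langle r,\Theta_Qr\rangle_n$.

Fix $0<c<1$ and put $\alpha=\alpha(c)$. The **miss rate** of $Q$ is the fraction of examples with $\|Q^\top x_i\|<c$. If it is zero, we say that $Q$ **covers** the activations. The activations are **$\sigma$-separated** if $|x_i^\top x_j|\le1-\sigma$ for all $i\ne j$.

The letter $C$ denotes absolute constants, and $C_K$ denotes constants depending only on $K$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of logarithms, with constants and exponents that depend only on $c$ and the covering width.

### 3.2 Active-subspace updates

AIM-ZO keeps an ordered basis $Q_t$ of width $K$. Each of $N\ge2$ perturbations uses an active basis $Q_i^{\rm act}$ of width $k$. It consists of the first $h\ge1$ columns, denoted $Q_{t,h}$, and $k-h$ further columns sampled uniformly without replacement. For an objective $F$, the update is

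$$Z_i=\sqrt{pk}\;u_i(Q_i^{\rm act}v_i)^\top,\qquad 
\widehat G_t=\frac{1}{(N-1)\epsilon}\sum_{i=1}^N(F_i^+-\bar F^+)Z_i,\qquad 
\Delta_{t+1}=\Delta_t-\eta_t\widehat G_t .\tag{1}$$

Here $u_i,v_i$ are independent uniform unit vectors, $F_i^+=F(\Delta_t+\epsilon Z_i)$, and $\bar F^+$ is the mean of these values. Xie et al. use $\sqrt{pd}$ in place of $\sqrt{pk}$, which only rescales $\epsilon$ and $\eta_t$. We omit their numerical safeguard in the normalization.

We analyze (1) on the full-batch linearized loss

$$F(\Delta)=\tfrac12\|J\Delta-y\|_n^2,\qquad \Delta_0=0,\qquad G_t=\nabla F(\Delta_t).$$

The basis $Q_t$ may depend on the past in any way, provided that it is chosen before the perturbations of step $t$.

## 4 Analysis of Gradient Capture

We first state the capture inequality, then apply it to training, and finally show that it is sharp. Appendices A–C contain the proofs.

### 4.1 From activation coverage to gradient capture

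**Gate structure.** A ReLU unit with standard Gaussian weights and bias is active on both $x_i$ and $x_j$ with probability $B(X_{ij})$, where

$$B(t)=\frac14+\frac1{2\pi}\arcsin\frac{1+t}2 .$$

Let $B(X)$ be the matrix of these probabilities.

**Assumption 1 (Wide gated layer).** There are $\zeta\ge0$ and $D\succeq0$ with $D_{ii}\le1$ such that $\Gamma^\infty=B(X)\circ D$ satisfies

$$\tfrac12\Gamma^\infty-n\zeta I\preceq\Gamma\preceq2\Gamma^\infty+n\zeta I .$$

The matrix $D$ allows for later layers, which enter the infinite-width backward recursion as entrywise factors (Jacot et al., 2018). We verify the assumption at finite width for the **reference network**

$$x\mapsto p^{-1/2}\sum_{j=1}^p o_j\operatorname{ReLU}(w_j^\top x+w_{j0}),$$

where $o_j\in\{\pm1\}$ and all weights and biases are independent standard Gaussians.

**Lemma 1 (Finite width).** *If $\zeta=16\log(2n/\kappa)/p\le1$, the reference network satisfies Assumption 1 with $\Gamma^\infty=B(X)$, with probability at least $1-\kappa$.*

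**Theorem 1 (Capture inequality).** *Suppose Assumption 1 holds. Let $Q$ have width $K$ and miss rate at most $\mu$. For every $r\in\mathbb R^n$ and every $\lambda\in(0,1]$ with $\lambda\ge\zeta$,*

$$\|G(r)\|_F^2\le\mathcal E_K(\lambda)\Big(\underbrace{\|r\|_n^2}_{\text{residual}}+\lambda^{-1}\underbrace{\|G(r)P_Q\|_F^2}_{\text{captured gradient}}\Big),\qquad 
\mathcal E_K(\lambda)=C_K\big(\lambda^{\alpha}\log^{K+3}(e/\lambda)+\mu\big).\tag{2}$$

When $\mu=\zeta=0$, optimizing $\lambda$ gives $\|G\|_F\lesssim\|GP_Q\|_F^{\alpha}\,\|r\|_n^{1-\alpha}$ up to logarithms. Adding columns only increases $\|GP_Q\|_F$, so the theorem is best applied to a short covering prefix.

The gates make $\delta_i$ depend on all of $x_i$. As a result, $GP_Q$ controls every moment $\sum_ir_i\,(Q^\top x_i)\otimes x_i^{\otimes m}$. Recovering $G$ from these moments amounts to dividing by $\|Q^\top x_i\|^2$. The exponent measures the cost of approximating this division by a power series on $[c^2,1]$.

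**Proposition 1 (Worst-case capture).** *Let the activations be $\sigma$-separated, and let the reference network have width $p\ge Cn\sigma^{-3/2}\log^{3/2}(2n)\log(2n/\kappa)$. With probability at least $1-\kappa$, every covering $Q$ and every $r\neq0$ satisfy*

$$C_Q=\tilde\Omega\big((\sigma^{3/2}/n)^{1-\alpha}\big).$$

**Imitating a full update.** Define the regularized cost of fitting $y$ inside the subspace by

$$\Lambda_Q(\lambda,y)=\min_{A\in\mathbb R^{p\times K}}\ \|y-J(AQ^\top)\|_n^2+\lambda\|A\|_F^2 .$$

**Proposition 2 (Subspace approximation).** *Under the conditions of Theorem 1, every $\Delta^\star\in\mathbb R^{p\times d}$ satisfies*

$$\Lambda_Q(\lambda,J\Delta^\star)\le\mathcal E_K(\lambda)\,\|\Delta^\star\|_F^2.$$

In the reference network, taking $\lambda=\zeta$ shows that one covering direction reproduces the linearized effect of any unit-norm update with squared error $\tilde O(p^{-\alpha})$. This holds even if $n\gg p$ and $\Delta^\star P_Q=0$.

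### 4.2 Convergence without a projection floor

**Theorem 2 (Rates for AIM-ZO).** *Suppose Assumption 1 holds with $\zeta\le1/T$.*

*(a) **Moving basis.** Let every shared prefix $Q_{t,h}$ have miss rate at most $\mu$. For any target $y$, if $\eta_t=1/20$ and $\epsilon^2\le F(0)/T$, then*

$$\frac1T\sum_{t<T}\mathbb E\|G_t\|_F^2\le46\,\mathcal E_h(1/T)\,F(0)=\tilde O\big(T^{-\alpha}+\mu\big)F(0).$$

*(b) **Fixed basis.** Let the basis be constant, with a covering shared prefix. Let $y=J\Delta^\star$ with $\|\Delta^\star\|_F\le R$. If $\eta_t=T^{t/T-1}/20$ and $\epsilon\le R/T$, then*

$$\mathbb EF(\Delta_T)=\tilde O(R^2T^{-\alpha}).$$

Part (a) controls the full gradient, including directions that are never perturbed. It needs no eigengap or bound on drift. In part (b), the warm-up limits the estimation noise injected while the loss is still large. For the reference network, $\zeta\le1/T$ holds with probability $1-\kappa$ once $p\ge16T\log(2n/\kappa)$.

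### 4.3 Optimality of the exponent

**Theorem 3 (Matching lower bounds).** *Fix $c$ and $K$. For every sufficiently small $\lambda$, put $\ell=\log(e/\lambda)$ and $n=2K\lceil1/\lambda\rceil$. There are $n$ unit activations that are $1/\ell$-separated and covered by the top-$K$ eigenspace of $\frac1n\sum_ix_ix_i^\top$, whose eigengap is at least $c^2/(2K)$.*

*Let $Q$ be a basis of this eigenspace, and let $p\ge16\lambda^{-1}\log(40n)$. With probability at least $0.9$, the reference network has the following properties.*

*(a) Some rank-one $\Delta^\star$ of unit norm has $\Lambda_Q(\lambda,J\Delta^\star)=\Omega(\lambda^\alpha/\ell^2)$.*

*(b) Some nonzero gradient has $C_Q=\tilde O(n^{\alpha-1})$.*

*(c) Run (1) with $Q_t=Q$, with $k>h$ or $k=K$, and with any deterministic $\eta_t\in[0,1]$. For some $T=\tilde\Theta(1/\lambda)$, the target $J\Delta^\star$ gives $\mathbb EF(\Delta_T)=\tilde\Omega(T^{-\alpha})$. A second target, of unit norm, gives $\mathbb E\|G_t\|_F^2=\tilde\Omega(T^{-\alpha})$ for every $t\le T$.*

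Part (a) shows that the exponents of Proposition 2 and Theorem 1 are optimal. Part (b) matches Proposition 1, and part (c) with $h=k=K$ matches both parts of Theorem 2. Unrestricted gradient descent has rate $O(1/T)$ in both settings of Theorem 2, so the subspace restriction changes the exponent from $1$ to exactly $\alpha$.

## 5 Conclusion

In a wide random ReLU layer, a subspace that covers the activations sees part of every gradient. The exponent $\frac4\pi\arctan c$ determines the worst-case capture, the cost of imitating a full update, and the convergence rate of AIM-ZO. It depends on the poorly covered examples, whereas a leading eigenspace maximizes average coverage. This suggests monitoring the lower quantiles of $\|Q^\top x_i\|$ during maintenance.

We verify Assumption 1 only for random ReLU gates, so the results do not directly cover pretrained attention layers. The training rates concern the full-batch linearized model, and their logarithmic factors grow with the covering width. The sharp rate for the loss under an arbitrarily moving basis remains open.

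## A Activation Coverage and Gradient Capture

We repeatedly use the Schur product theorem: entrywise multiplication by a positive semidefinite matrix preserves the order $\preceq$.

### A.1 The gate kernel

Write $B(t)=\sum_{m\ge0}b_mt^m$ on $[-1,1]$. The odd Taylor coefficients of $\arcsin$ are positive and the even ones vanish. Hence every $b_m>0$, and $\sum_mb_m=B(1)=1/2$. Moreover,

$$2\pi B'(t)=(1-t)^{-1/2}(3+t)^{-1/2}.$$

The coefficients of the first factor are asymptotic to $(\pi m)^{-1/2}$. Those of the second decay geometrically and sum to $1/2$. By dominated convergence, the coefficients of the product are asymptotic to $\frac12(\pi m)^{-1/2}$. Therefore

$$C^{-1}(m+1)^{-3/2}\le b_m\le C(m+1)^{-3/2}\qquad(m\ge0).\tag{3}$$

**Proof of Lemma 1.** We use the following case of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $Y_1,\dots,Y_p$ be independent positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $M$. Their average has spectrum in $[\frac12,2]$, except with probability at most $2ne^{-p/(8M)}$.

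Let $g_j\in\{0,1\}^n$ be the gate pattern of unit $j$. Then $\Gamma=\frac1p\sum_jg_jg_j^\top$ and $\mathbb E\Gamma=B(X)$. Put $S=B(X)+n\zeta I$ and apply the inequality to

$$Y_j=S^{-1/2}(g_jg_j^\top+n\zeta I)S^{-1/2},\qquad M=2/\zeta.$$

With probability at least $1-\kappa$ we obtain $\frac12S\preceq\Gamma+n\zeta I\preceq2S$, which implies Assumption 1. ∎

### A.2 Multiplying the residual by its coverage

Let $a_i=\|Q^\top x_i\|^2$. Powers and products of vectors are entrywise. Define the seminorms

$$[r]^2=n^{-2}r^\top(\Gamma^\infty\circ X)r,\qquad [r]_Q^2=n^{-2}r^\top(\Gamma^\infty\circ X^Q)r .$$

**Lemma 2.** *For every integer $j\ge1$, we have $[a^jr]^2\le C(j+1)^{K+1/2}[r]_Q^2$.*

*Proof.* For $u\in\mathbb R^n$ and a multi-index $\beta\in\mathbb N^K$, put $M_\beta=\sum_iu_i(Q^\top x_i)^\beta$. There are at most $(j+1)^{K-1}$ indices with $|\beta|=j$. Also $\binom j\beta^2\le\binom{2j}{2\beta}$, because concatenating two words with letter counts $\beta$ gives a word with counts $2\beta$. By Cauchy–Schwarz,

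$$(u^\top a^j)^2=\Big(\sum_{|\beta|=j}\tbinom j\beta M_{2\beta}\Big)^2\le(j+1)^{K-1}\sum_{|\beta|=2j}\tbinom{2j}\beta M_\beta^2=(j+1)^{K-1}u^\top(X^Q)^{\circ2j}u .$$

Since $0\preceq X^Q\preceq X$, it follows that

$$\big(a^j(a^j)^\top\big)\circ X\preceq(j+1)^{K-1}X^Q\circ X^{\circ2j}.$$

By (3), $b_m\le C(j+1)^{3/2}b_{m+2j}$ for every $m$. Comparing power series gives

$$X^{\circ2j}\circ B(X)\preceq C(j+1)^{3/2}B(X).$$

Multiply the first of these two matrix inequalities entrywise by $B(X)\circ D$ and the second by $X^Q\circ D$. Chaining them and evaluating at $r$ proves the lemma. ∎

### A.3 An extremal power series

**Lemma 3.** *For each $L>0$ there is a real power series $\Phi(z)=1+\sum_{j\ge1}\phi_jz^j$ such that*

$$|\Phi|\le1\text{ on }[0,1],\qquad|\Phi|\le6e^{-\alpha L}\text{ on }[c^2,1],\qquad|\phi_j|\le6e^{(1-\alpha)L}e^{-j/L}.$$

*Proof.* Let $\Psi(u)=\cosh\big(\frac{2L}\pi\arccos u\big)$ on $\operatorname{Re}u>0$. The two boundary values of $\arccos$ on the cut $[1,\infty)$ are negatives of each other. Since $\cosh$ is even, $\Psi$ extends continuously, and hence holomorphically, across the cut. It has three properties:

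- On the half-plane, $0\le\operatorname{Re}\arccos u\le\pi/2$, so $|\Psi|\le e^L$.
- On $(0,1]$, $\Psi$ decreases to $\Psi(1)=1$.
- On $[1,\infty)$, $\arccos u$ is imaginary, so $\Psi$ is real and $|\Psi|\le1$.

Put $s=e^{-1/L}$ and $v=(1-sc^2)/(1+sc^2)$, and define

$$\Phi(z)=\Psi\Big(v\,\frac{1+sz}{1-sz}\Big)\Big/\Psi(v),\qquad|z|<1/s .$$

We have $\arccos v=2\arctan(c\sqrt s)$ and $\alpha(c\sqrt s)\ge\alpha-\frac4\pi(1-\sqrt s)\ge\alpha-1/L$. Hence

$$\Psi(v)=\cosh\big(L\,\alpha(c\sqrt s)\big)\ge e^{\alpha L}/6 .$$

The argument of $\Psi$ is at least $v$ for $z\in[0,1]$, and at least $1$ for $z\in[c^2,1]$. This gives the first two bounds. The third is Cauchy's estimate on the disc $|z|<1/s$. ∎

### A.4 Proof of Theorem 1

Put $\ell=\log(e/\lambda)$ and take $L=\ell/2$ in Lemma 3. Decompose the residual as

$$r=\Phi(a)r-\sum_{j\ge1}\phi_j\,a^jr .$$

The entries of $\Gamma^\infty\circ X$ are at most one in absolute value, so

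$$[\Phi(a)r]^2\le\Big(\frac1n\sum_i|\Phi(a_i)r_i|\Big)^2\le\|\Phi(a)\|_n^2\|r\|_n^2\le(36\lambda^\alpha+\mu)\|r\|_n^2 .$$

By Lemmas 2 and 3,

$$\sum_{j\ge1}|\phi_j|\,[a^jr]\le C\lambda^{(\alpha-1)/2}[r]_Q\sum_{j\ge1}e^{-2j/\ell}(j+1)^{K/2+1/4}\le C_K\lambda^{(\alpha-1)/2}\ell^{K/2+5/4}[r]_Q .$$

The triangle inequality now yields

$$[r]^2\le C(\lambda^\alpha+\mu)\|r\|_n^2+C_K\ell^{K+3}\lambda^{\alpha-1}[r]_Q^2 .$$

Finally, multiplying Assumption 1 entrywise by $X$ and by $X^Q$ gives

$$\|G(r)\|_F^2\le2[r]^2+\zeta\|r\|_n^2,\qquad[r]_Q^2\le2\|G(r)P_Q\|_F^2+2\zeta\|r\|_n^2 .$$

Substituting these bounds and using $\zeta\le\lambda\le\lambda^\alpha$ proves (2). ∎

### A.5 Proofs of Propositions 1 and 2

For Proposition 1, let $m=\lceil\sigma^{-1}\log(2n)\rceil$. The off-diagonal entries of $X^{\circ m}$ are at most $1/(2n)$ in absolute value. Therefore $B(X)\succeq b_mX^{\circ m}\succeq\frac12b_mI$.

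Put $\lambda=b_m/(8n)$. By (3), Lemma 1 and the width condition, Assumption 1 holds with $\zeta\le\lambda$. Thus $\Gamma\succeq n\lambda I$, and so $\Theta_Q\succeq c^2\lambda I$ for every covering $Q$. Inserting $\|r\|_n^2\le\|G(r)P_Q\|_F^2/(c^2\lambda)$ into (2) gives

$$C_Q\ge\frac{\lambda}{(1+c^{-2})\,\mathcal E_K(\lambda)}=\tilde\Omega(\lambda^{1-\alpha}).$$

By (3), $\lambda=\tilde\Theta(\sigma^{3/2}/n)$, which proves Proposition 1.

For Proposition 2, the ridge regression identities are

$$\Lambda_Q(\lambda,y)=\lambda\langle y,(\Theta_Q+\lambda I)^{-1}y\rangle_n=\max_r\big\{2\langle r,y\rangle_n-z(r)^2\big\},\tag{4}$$

where $z(r)^2=\|r\|_n^2+\lambda^{-1}\|G(r)P_Q\|_F^2$. If $y=J\Delta^\star$, Theorem 1 gives

$$\langle r,y\rangle_n=\langle G(r),\Delta^\star\rangle_F\le\|\Delta^\star\|_F\sqrt{\mathcal E_K(\lambda)}\;z(r).$$

Maximizing over $z(r)$ completes the proof. ∎

## B Convergence in Active Subspaces

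### B.1 One-step bound

Condition on the history before the perturbations of step $t$, and write $\mathbb E_t$ for the conditional expectation. Let $\bar P_t$ be the mean active projector and put $\gamma_t=\langle G_t,G_t\bar P_t\rangle_F$. Since $P_{Q_{t,h}}\preceq\bar P_t\preceq P_{Q_t}$, we have $\gamma_t\ge\|G_tP_{Q_{t,h}}\|_F^2$.

**Lemma 4.** *The estimator satisfies $\mathbb E_t\widehat G_t=G_t\bar P_t$ and $\mathbb E_t\|J\widehat G_t\|_n^2\le10\gamma_t+60\epsilon^2$.*

*Proof.* Put $g_i=\langle G_t,Z_i\rangle_F$, $H_i=\|JZ_i\|_n^2$ and $\xi_i=g_i+\epsilon H_i/2$. Since $F$ is quadratic,

$$\widehat G_t=\frac1{N(N-1)}\sum_{i\ne j}(\xi_i-\xi_j)Z_i .$$

The $Z_i$ are independent and symmetric, so the mean is $\mathbb E_t[g_1Z_1]=G_t\bar P_t$.

Even moments of linear forms in $\sqrt p\,u_i$ or $\sqrt k\,v_i$ are at most their Gaussian counterparts. For a fixed matrix $M$, apply this first to $u_i$. Then apply it to $v_i$, using Minkowski's inequality over the rows of $MQ_i^{\rm act}$. This gives

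$$\mathbb E\big[\langle M,Z_i\rangle_F^{2j}\mid Q_i^{\rm act}\big]\le\big((2j-1)!!\big)^2\|MQ_i^{\rm act}\|_F^{2j}.$$

Each $\delta_lx_l^\top$ has norm at most one. By Jensen's inequality, the first three moments of $H_i$ given $Q_i^{\rm act}$ are therefore at most $1$, $9$ and $225$. Conditional Cauchy–Schwarz gives $\mathbb E_t[g_1^2H_1]\le9\gamma_t$. By convexity and symmetry,

$$\begin{aligned}
\mathbb E_t\|J\widehat G_t\|_n^2&\le\mathbb E_t[(\xi_1-\xi_2)^2H_1]\\
&=\mathbb E_t[(g_1^2+g_2^2)H_1]+\tfrac{\epsilon^2}4\,\mathbb E_t[(H_1-H_2)^2H_1]\le10\gamma_t+\tfrac{234}4\epsilon^2 .\qquad∎
\end{aligned}$$

Write $F_t=\mathbb EF(\Delta_t)$. For $\eta_t\le1/20$, expanding the quadratic and applying Lemma 4 gives

$$F_{t+1}\le F_t-\tfrac12\eta_t\,\mathbb E\gamma_t+30\eta_t^2\epsilon^2 .\tag{5}$$

### B.2 Proof of Theorem 2(a)

Summing (5) gives $F_t\le1.075\,F(0)$ for $t\le T$, and $\sum_{t<T}\mathbb E\gamma_t\le43\,F(0)$. Theorem 1 holds simultaneously for all residuals and bases. We may therefore apply it to $r_t=J\Delta_t-y$ and $Q_{t,h}$, with $\lambda=1/T$:

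$$\|G_t\|_F^2\le\mathcal E_h(1/T)\big(2F(\Delta_t)+T\gamma_t\big).$$

Taking expectations and averaging over $t$ proves the claim. ∎

### B.3 Proof of Theorem 2(b)

For a fixed basis, $\bar P_t=\bar P$ is constant. Define $\bar\Theta r=J(G(r)\bar P)$. This symmetric matrix satisfies $\Theta_{Q_h}\preceq\bar\Theta\preceq\Theta_Q\preceq I$, where $Q_h$ is the shared prefix. The residual and its mean $\bar r_t$ satisfy

$$r_{t+1}=(I-\eta_t\bar\Theta)r_t-\eta_tJ(\widehat G_t-G_t\bar P),\qquad\bar r_t=-\prod_{s<t}(I-\eta_s\bar\Theta)\,y .\tag{6}$$

**Mean.** Let $\tau_t=\sum_{s<t}\eta_s$ and $\bar F_t=\frac12\|\bar r_t\|_n^2$. For $\theta\in[0,1]$, we have $\prod_{s<t}(1-\eta_s\theta)^2\le(1+\tau_t\theta)^{-1}$. Hence (4) gives $2\bar F_t\le\Lambda_{Q_h}(1/\tau_t,y)$ for $t\ge1$. Use Proposition 2 when $\tau_t\ge1$, and $\|y\|_n\le R$ otherwise. In both cases,

$$\bar F_t\le\tilde O(R^2)(1+\tau_t)^{-\alpha}.$$

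The schedule satisfies $\eta_t=\eta_0+(T^{1/T}-1)\tau_t\le(1+2\tau_t\log T)/T$. Thus, for some $M=\tilde O(R^2)$,

$$\bar F_t\le M(T\eta_t)^{-\alpha}\qquad(0\le t\le T).$$

**Variance.** The noise terms in (6) are martingale differences, and the matrices $I-\eta_t\bar\Theta$ are contractions. Lemma 4 therefore gives, for all $t\le T$,

$$F_t-\bar F_t\le V:=\sum_{s<T}\eta_s^2\big(5\,\mathbb E\gamma_s+30\epsilon^2\big).$$

Bound $\eta_s\mathbb E\gamma_s$ by (5) and sum by parts, with $\eta_{-1}=0$:

$$V\le10\sum_{s<T}\eta_s(F_s-F_{s+1})+T\epsilon^2\le10\sum_{s<T}(\eta_s-\eta_{s-1})(\bar F_s+V)+T\epsilon^2 .$$

The increments $\eta_s-\eta_{s-1}$ are nonnegative and sum to at most $1/20$. Moreover,

$$\sum_{s<T}(\eta_s-\eta_{s-1})\eta_s^{-\alpha}\le\int_0^1u^{-\alpha}du=\frac1{1-\alpha}.$$

Hence $V\le20MT^{-\alpha}/(1-\alpha)+2R^2/T$. Adding $\bar F_T\le M(T/20)^{-\alpha}$ completes the proof. ∎

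## C Proof of the Lower Bounds

Throughout, $\lambda$ is sufficiently small in terms of $c$ and $K$.

### C.1 The activations

Put $\sigma=1/\ell$, $\varrho=1-2\sigma$, $c_1=c/\varrho<1$ and $\alpha_1=\alpha(c_1)$. Since $\alpha_1-\alpha=O(1/\ell)$, we have $\lambda^{\alpha_1}=\Omega(\lambda^\alpha)$.

Consider the unit disc with the slit $[c_1^2,1]$ removed. The function

$$z\mapsto\frac2\pi\operatorname{Re}\arccos\Big(\frac{1-c_1^2}{1+c_1^2}\cdot\frac{1+z}{1-z}\Big)$$

is bounded and harmonic there, and equals $\alpha_1$ at $0$. Away from $z=1$, its boundary values are $1$ on the circle and $0$ on the slit. Harmonic measure at $0$ therefore gives mass $\alpha_1$ to the circle and $1-\alpha_1$ to the slit. Let $\omega$ be its restriction to the slit, normalized to a probability measure.

If $\varphi$ is holomorphic near the closed disc, then $\log|\varphi|$ is subharmonic. Its value at $0$ is thus at most its integral against harmonic measure (Ransford, 1995, Chapter 4). With Jensen's inequality, this gives

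$$|\varphi(0)|\le\Big(\max_{|z|=1}|\varphi|\Big)^{\alpha_1}\Big(\int|\varphi|\,d\omega\Big)^{1-\alpha_1}.\tag{7}$$

Let $m=\lceil1/\lambda\rceil$, and let $z_i$ be the $i/m$-quantile of $\omega$ for $1\le i\le m$. For a $1$-Lipschitz function, the average over the $z_i$ differs from the $\omega$-integral by at most $1/m$. Put $t_i=\varrho\sqrt{z_i}\in[c,\varrho]$.

Choose orthonormal vectors $q_j$, $v_0$ and $v_{ji}$ for $j\le K$ and $i\le m$. The $n=2Km$ activations are

$$x_{ji\pm}=\underbrace{\pm t_iq_j+\sigma v_0}_{x^\circ_{ji\pm}}+\sqrt{1-\sigma^2-t_i^2}\;v_{ji}.$$

Because both signs occur, their second-moment matrix is block diagonal with respect to $\operatorname{span}\{q_j\}$. On this span, it is a multiple of the identity, at least $c^2/K$. On the complement, its norm is at most $\sigma^2+1/(Km)\le c^2/(2K)$. So the span is the top-$K$ eigenspace and has the stated gap. It covers the activations because $t_i\ge c$.

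Two activations that differ only in the sign $\pm$ have inner product $1-2t_i^2$. All other inner products are at most $\varrho^2+\sigma^2$ in absolute value. Hence the activations are $\sigma$-separated.

### C.2 Fitting a constant at infinite width

Define the feature map

$$\psi(x)=(Q^\top x)\otimes\big(\sqrt{b_l}\,x^{\otimes l}\big)_{l\ge0}.$$

Its Gram matrix on the activations is $B(X)\circ X^Q$. It is holomorphic in the complex unit ball and has norm at most one on the closed ball.

Let $y^\circ$ be the constant vector with entries $\sigma/2$. Let $g=\langle w,\psi(\cdot)\rangle$ minimize $\|y^\circ-g\|_n^2+\lambda\|w\|^2$, and call the minimum $\Lambda^\infty$. In particular, $\|w\|\le\sqrt{\Lambda^\infty/\lambda}$.

The vector $\psi(x_{ji\pm})-\psi(x^\circ_{ji\pm})$ consists of the tensor coordinates of $\psi(x_{ji\pm})$ that involve $v_{ji}$. For a fixed sign, these vectors are mutually orthogonal and have norm at most one. By Bessel's inequality,

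$$\frac1n\sum_{j,i,\pm}\big|g(x_{ji\pm})-g(x^\circ_{ji\pm})\big|^2\le\frac{2\|w\|^2}n\le\Lambda^\infty .\tag{8}$$

Now set

$$f(z)=\frac1{2K}\sum_{j,\pm}g\big(\pm\varrho\sqrt z\,q_j+\sigma v_0\big).$$

The sum is even in $\sqrt z$, and $\varrho^2(1+\sigma)+\sigma^2<1$. So $f$ is holomorphic and bounded by $\|w\|$ on $|z|<1+\sigma$. Cauchy's estimate gives $|f'|\le\|w\|/\sigma$ on the closed unit disc. Also $f(0)=0$, because $Q^\top v_0=0$.

We apply (7) to $\varphi=f-\sigma/2$. On the slit, the fitting error, (8) and the quantile approximation give

$$\int|\varphi|\,d\omega\le\frac1m\sum_i|\varphi(z_i)|+\frac{\|w\|}{\sigma m}\le2\sqrt{\Lambda^\infty}+\frac{\sqrt{\lambda\Lambda^\infty}}\sigma\le3\sqrt{\Lambda^\infty}.$$

Since $\sigma/2=\|y^\circ\|_n\le\sqrt{\Lambda^\infty}+\|w\|$, on the circle we have $|\varphi|\le\|w\|+\sigma/2\le3\sqrt{\Lambda^\infty/\lambda}$. Thus (7) reads $\sigma/2\le3\sqrt{\Lambda^\infty}\,\lambda^{-\alpha_1/2}$, that is,

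$$\Lambda^\infty\ge\sigma^2\lambda^{\alpha_1}/36=\Omega(\lambda^\alpha/\ell^2).\tag{9}$$

### C.3 Proof of Theorem 3(a) and (b)

Let $\Delta^\star=p^{-1/2}o\,v_0^\top$, where $o$ is the vector of output signs, and put $y=J\Delta^\star$. Each entry of $y$ is $\sigma$ times the fraction of active units. Hence $\mathbb E\|y-y^\circ\|_n^2=\sigma^2/(4p)$. By Markov's inequality and Lemma 1, with probability at least $0.9$ we have both $\|y-y^\circ\|_n^2\le\lambda$ and Assumption 1 with $\zeta\le\lambda$. We work on this event.

Assumption 1 gives $\Theta_Q+\lambda I\preceq2\big(\frac1nB(X)\circ X^Q+\lambda I\big)$. By (4), $\Lambda_Q(\lambda,y^\circ)\ge\Lambda^\infty/2$. The function $\sqrt{\Lambda_Q(\lambda,\cdot)}$ is a norm bounded by $\|\cdot\|_n$, so

$$\sqrt{\Lambda_Q(\lambda,y)}\ge\sqrt{\Lambda^\infty/2}-\sqrt\lambda .$$

Since $\alpha<1$, (9) proves (a).

For (b), write $\Lambda=\Lambda_Q(\lambda,y)$ and take $r=\lambda(\Theta_Q+\lambda I)^{-1}y$. Then

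$$\langle G(r),\Delta^\star\rangle_F=\langle r,y\rangle_n=\Lambda=\|r\|_n^2+\lambda^{-1}\|G(r)P_Q\|_F^2 .$$

Hence $\|G(r)\|_F\ge\Lambda$ and $\|G(r)P_Q\|_F^2\le\lambda\Lambda$. It follows that $C_Q\le\lambda/\Lambda=\tilde O(n^{\alpha-1})$. ∎

### C.4 Proof of Theorem 3(c)

If $k>h$ or $k=K$, each column is active with probability at least $1/K$. Thus $\Theta_Q/K\preceq\bar\Theta\preceq\Theta_Q$. The function $\bar\Lambda(u)=u\langle y,(\bar\Theta+uI)^{-1}y\rangle_n$ therefore satisfies

$$\Lambda_Q(u,y)\le\bar\Lambda(u)\le K\Lambda_Q(u,y).$$

Put $\lambda'=\lambda\,\ell^{(K+6)/(1-\alpha)}$, and let $\Pi$ be the spectral projector of $\bar\Theta$ onto $[0,\lambda']$. For $\theta>\lambda'$, we have $\frac\lambda{\lambda+\theta}\le\frac{2\lambda}{\lambda'}\cdot\frac{\lambda'}{\lambda'+\theta}$. Applying Proposition 2 at $\lambda'$ gives

$$\bar\Lambda(\lambda)\le\|\Pi y\|_n^2+\frac{2\lambda}{\lambda'}\bar\Lambda(\lambda')\le\|\Pi y\|_n^2+O(\lambda^\alpha/\ell^3).$$

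By (a), $\|\Pi y\|_n^2=\Omega(\lambda^\alpha/\ell^2)$.

Let $T=\lfloor1/(2\lambda')\rfloor=\tilde\Theta(1/\lambda)$. For $t\le T$ and $\theta\in[0,\lambda']$, we have $\prod_{s<t}(1-\eta_s\theta)\ge1-T\lambda'\ge\frac12$. By (6) and Jensen's inequality,

$$\mathbb EF(\Delta_T)\ge\tfrac12\|\bar r_T\|_n^2\ge\tfrac18\|\Pi y\|_n^2=\tilde\Omega(T^{-\alpha}).$$

Finally, run the method on the unit target $\Pi y/\|\Pi y\|_n$. By (6), its mean residual satisfies $|\langle\bar r_t,y\rangle_n|\ge\frac12\|\Pi y\|_n$ for every $t\le T$. Therefore

$$\mathbb E\|G_t\|_F^2\ge\langle G(\bar r_t),\Delta^\star\rangle_F^2=\langle\bar r_t,y\rangle_n^2\ge\tfrac14\|\Pi y\|_n^2=\tilde\Omega(T^{-\alpha}).\qquad∎$$
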